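# A HALF-STEP PROOF OF THE LINEAR CONVERGENCE OF THE ADMM UNDER A PARTIAL ERROR BOUND CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Yuan, Zeng, and Zhang showed that a convergent sequence of the proximal alternating direction method of multipliers (ADMM) converges linearly if a partial error bound holds around its limit. We give a short, self-contained proof. The error bound is applied at the point $(x^{k+1},y^k,\lambda^k)$ available after the first subproblem, instead of at the next iterate. The $x$-update is then seen to be a contraction, and the rest of the iteration is nonexpansive. The convexity of each objective function and the error bound are each used once. We obtain the contraction of the original theorem, under its hypotheses, at every step $k\ge1$. We also obtain it at $k=0$, except for one degenerate kind of starting point, where an example shows that the original statement can fail.

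**Key words.** convex programming, alternating direction method of multipliers, partial error bound, linear convergence rate

**AMS subject classifications.** 90C25, 90C33

## 1. Introduction.

This paper is about the linear convergence of the alternating direction method of multipliers (ADMM) [5, 6] for the model

$$
\min_{x\in\mathcal X,\ y\in\mathcal Y}\ f(x)+g(y)\qquad\text{s.t.}\quad Ax+By=b. \tag{1.1}
$$

Here $f:\mathbb R^{n_1}\to\mathbb R$ and $g:\mathbb R^{n_2}\to\mathbb R$ are convex functions, $\mathcal X$ and $\mathcal Y$ are convex sets, $A\in\mathbb R^{m\times n_1}$, $B\in\mathbb R^{m\times n_2}$, and $b\in\mathbb R^m$. Fix $\beta>0$ and a symmetric matrix $D\succeq0$, and write $\|x\|_D^2=x^TDx$. The proximal ADMM (PADMM) generates $w^k=(x^k,y^k,\lambda^k)$ by

$$
\begin{cases}
x^{k+1}\in\arg\min\limits_{x\in\mathcal X}\Big\{f(x)-\langle\lambda^k,Ax\rangle+\frac\beta2\|Ax+By^k-b\|^2+\frac12\|x-x^k\|_D^2\Big\},\\[2mm]
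y^{k+1}\in\arg\min\limits_{y\in\mathcal Y}\Big\{g(y)-\langle\lambda^k,By\rangle+\frac\beta2\|Ax^{k+1}+By-b\|^2\Big\},\\[2mm]
\lambda^{k+1}=\lambda^k-\beta(Ax^{k+1}+By^{k+1}-b).
\end{cases} \tag{1.2}
$$

The classical ADMM is the case $D=0$.

Let $U=\partial f+\mathcal N_{\mathcal X}$ and $V=\partial g+\mathcal N_{\mathcal Y}$, where a normal cone is empty at points outside its set. Denote by $S^*$ the set of points $w=(x,y,\lambda)$ solving the Karush–Kuhn–Tucker (KKT) system

$$
A^T\lambda\in U(x),\qquad B^T\lambda\in V(y),\qquad Ax+By=b. \tag{1.3}
$$

Error bounds for (1.3) are a standard source of linear rates; see, e.g., [7, 10, 16]. Liu, Yuan, Zeng, and Zhang [12] observed that the middle relation in (1.3) is exact after every iteration, so that an error bound is needed only where this relation holds. Put

$$
S_g=\{w\mid B^T\lambda\in V(y)\},\qquad \phi_P(w)=\big(U(x)-A^T\lambda\big)\times\{Ax+By-b\}.
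$$

Their *partial error bound* (PEB) around $w^*$ asks for $\kappa,\epsilon>0$ such that

$$
\operatorname{dist}(w,S^*)\le\kappa\operatorname{dist}(0,\phi_P(w))\qquad\text{for all } w\in S_g \text{ with } \|w-w^*\|\le\epsilon. \tag{1.4}
$$

Their main result is [12, Theorem 5.1], with consequences in [12, Theorem 5.2]. It says that if $w^k\to w^*$ and (1.4) holds, then a weighted distance from $w^k$ to $S^*$ shrinks by a fixed factor at each step.

The proof in [12] applies the error bound at $w^{k+1}$, as do the analyses in [7, 10]. The residual at that point is controlled by the step $w^{k+1}-w^k$, so one needs a descent inequality in terms of this step. Such an inequality requires comparing two consecutive $y$-subproblems, and [12] quotes it from [9]. Shorter arguments are available for proximal point and Douglas–Rachford iterations [1, 3, 11, 13], but they start from other error bounds and contract a different quantity.

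We apply (1.4) at the *half iterate*

$$
z^k=(x^{k+1},y^k,\lambda^k).
$$

This point also belongs to $S_g$ for $k\ge1$, because $S_g$ does not involve $x$. Its residual is controlled by the quadratic terms of the $x$-subproblem, and these same terms measure the descent achieved by the $x$-update. The proof thus reduces to two expansions of squares and one application of (1.4). The point $z^k$ and the seminorm in which we measure it come from the proximal point interpretation of the ADMM [2, 4, 15]; section 4 gives the details.

One correction is necessary. The theorem in [12] is stated for all $k\ge0$, but for an arbitrary $w^0$ it is false at $k=0$. We prove it for all $k\ge1$, and for $k=0$ unless $w^0\notin S_g$ and the quadratic terms of the first $x$-subproblem vanish at $x^1$.

Section 2 fixes the assumptions and notation. Section 3 contains the proof and the counterexample. Section 4 compares the proof with earlier ones, and section 5 concludes.

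## 2. Preliminaries.

### 2.1. Assumptions.

Throughout, $\{w^k\}$ is any sequence satisfying (1.2), and we assume the following.

*Assumption 2.1.* The set $S^*$ is nonempty.

In [12] this is ensured by the solvability of (1.1) and the strong conical hull intersection property. We need neither of them for any other purpose, and we impose no rank conditions.

We use two textbook facts [14, sections 23, 24, and 27]. First, a finite convex function $h$ attains its minimum over a convex set $\mathcal C$ at $x$ if and only if $0\in\partial h(x)+\mathcal N_{\mathcal C}(x)$. Second, $\partial h+\mathcal N_{\mathcal C}$ is monotone. Thus $\langle\xi-\xi',x-x'\rangle\ge0$ whenever $\xi\in U(x)$ and $\xi'\in U(x')$, and likewise for $V$.

### 2.2. Optimality conditions of (1.2).

Let

$$
r^k=Ax^{k+1}+By^k-b,\qquad s^k=x^{k+1}-x^k,\qquad e_k=\big(\beta\|r^k\|^2+\|s^k\|_D^2\big)^{1/2}.
$$

The two subproblems in (1.2) give, for $k\ge0$,

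$$
A^T(\lambda^k-\beta r^k)-Ds^k\in U(x^{k+1}), \tag{2.1}
$$

$$
B^T\lambda^{k+1}\in V(y^{k+1}). \tag{2.2}
$$

We measure iterates and half iterates, respectively, by the seminorms

$$
\|w\|_H^2=\|x\|_D^2+\beta\|By\|^2+\tfrac1\beta\|\lambda\|^2,\qquad
\|w\|_M^2=\|x\|_D^2+\tfrac1\beta\|\lambda-\beta Ax\|^2 .
$$

The first is the one used in [12]. The associated distances are denoted by $\operatorname{dist}_H$ and $\operatorname{dist}_M$.

## 3. Linear convergence of the PADMM under the partial error bound.

### 3.1. The half-step inequality and the linear rate.

We first place the half iterate between two consecutive iterates.

**Lemma 3.1.** *For every $\bar w=(\bar x,\bar y,\bar\lambda)\in S^*$ and every $k\ge0$,*

$$
\|w^{k+1}-\bar w\|_H^2\ \le\ \|z^k-\bar w\|_M^2\ \le\ \|w^k-\bar w\|_H^2-e_k^2. \tag{3.1}
$$

*Proof.* Put $a=A(x^{k+1}-\bar x)$ and $\mu=\lambda^k-\bar\lambda$. Since $A\bar x+B\bar y=b$, we have

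$$
\mu-\beta a=(\lambda^{k+1}-\bar\lambda)+\beta B(y^{k+1}-\bar y),\qquad B(y^k-\bar y)=r^k-a.
$$

Expanding squares, and using $\beta\|a\|^2+\frac1\beta\|\mu\|^2=\frac1\beta\|\mu-\beta a\|^2+2\langle\mu,a\rangle$ in the last step, we get

$$
\begin{aligned}
\|z^k-\bar w\|_M^2&=\|x^{k+1}-\bar x\|_D^2+\tfrac1\beta\|\mu-\beta a\|^2\\
&=\|w^{k+1}-\bar w\|_H^2+2\big\langle B^T(\lambda^{k+1}-\bar\lambda),\,y^{k+1}-\bar y\big\rangle,\\[1mm]
\|w^k-\bar w\|_H^2&=\|(x^{k+1}-\bar x)-s^k\|_D^2+\beta\|r^k-a\|^2+\tfrac1\beta\|\mu\|^2\\
&=\|z^k-\bar w\|_M^2+e_k^2+2\big\langle A^T(\mu-\beta r^k)-Ds^k,\,x^{k+1}-\bar x\big\rangle .
\end{aligned}
$$

The first inner product is nonnegative by (2.2), (1.3), and the monotonicity of $V$. The second is nonnegative by (2.1), (1.3), and the monotonicity of $U$. ∎

The main theorem follows by applying the error bound to the middle term of (3.1).

**Theorem 3.2.** *Let Assumption 2.1 hold. Suppose that $w^k\to w^*$ and that the PEB (1.4) holds around $w^*$. Then there is $\tilde\kappa>0$ such that*

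$$
\operatorname{dist}_H^2(w^{k+1},S^*)\le\Big(1+\frac1{\tilde\kappa^2}\Big)^{-1}\operatorname{dist}_H^2(w^k,S^*) \tag{3.2}
$$

*for all $k\ge1$, and also for $k=0$ if $w^0\in S_g$ or $e_0>0$.*

*Proof.* By (2.2), $z^k\in S_g$ for $k\ge1$, while $z^0\in S_g$ if $w^0\in S_g$. By (2.1),

$$
p^k:=\big(-\beta A^Tr^k-Ds^k,\ r^k\big)\in\phi_P(z^k).
$$

With $L^2=\|D\|+\beta\|A\|^2+1/\beta$, the Cauchy–Schwarz inequality gives $\|p^k\|\le Le_k$ and $\|\cdot\|_M\le L\|\cdot\|$. Since $z^k\to w^*$, the PEB yields

$$
\operatorname{dist}_M(z^k,S^*)\le\tilde\kappa\,e_k \tag{3.3}
$$

for all large $k$, with $\tilde\kappa=\kappa L^2$.

Only finitely many of the indices in the statement remain. Those with $e_k>0$ satisfy (3.3) once $\tilde\kappa$ is enlarged. Those with $e_k=0$ have $p^k=0$ and $z^k\in S_g$, so $z^k\in S^*$ and (3.3) is trivial.

Taking infima over $\bar w$ in (3.1) and inserting (3.3), we conclude that

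$$
\Big(1+\frac1{\tilde\kappa^2}\Big)\operatorname{dist}_H^2(w^{k+1},S^*)\le\operatorname{dist}_M^2(z^k,S^*)+e_k^2\le\operatorname{dist}_H^2(w^k,S^*).\qquad∎
$$

We next derive the estimates of [12, Theorem 5.2]. Let $v=(y,\lambda)$ and $\|v\|_{H_0}^2=\beta\|By\|^2+\frac1\beta\|\lambda\|^2$. Let $S_v^*$ and $S_\lambda^*$ be the projections of $S^*$ onto the $v$- and $\lambda$-coordinates.

**Theorem 3.3.** *Under the assumptions of Theorem 3.2, put $\rho=(1+\tilde\kappa^{-2})^{-1/2}<1$. Then for all $k\ge1$,*

$$
\tfrac1{\sqrt\beta}\operatorname{dist}(\lambda^k,S_\lambda^*)\le\operatorname{dist}_{H_0}(v^k,S_v^*)\le\operatorname{dist}_H(w^k,S^*)\le\rho^{k-1}\operatorname{dist}_H(w^0,S^*).
$$

*If $w^0\in S_g$ or $e_0>0$, this holds for all $k\ge0$ with $\rho^k$ in place of $\rho^{k-1}$.*

*Proof.* The first two inequalities follow from $\frac1\beta\|\lambda\|^2\le\|v\|_{H_0}^2\le\|w\|_H^2$. For the third, iterate (3.2), and note that $\operatorname{dist}_H(w^1,S^*)\le\operatorname{dist}_H(w^0,S^*)$ always holds by (3.1). ∎

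If $B$ has full column rank, then $\|\cdot\|_{H_0}$ is a norm. If also $D\succ0$, then so is $\|\cdot\|_H$. These cover the two cases distinguished in [12].

### 3.2. Example.

The proviso at $k=0$ and the factor $1/\sqrt\beta$ are absent from [12]. The following example shows that neither can be dropped.

*Example 3.4.* Consider

$$
\min_{x,y\in\mathbb R}\ |y|\qquad\text{s.t.}\quad x+y=0,
$$

so that $f=0$, $A=B=1$, and $S^*=\{0\}$. The strong conical hull intersection property and the rank conditions of [12] hold trivially. If $w\in S_g$ and $\|w\|\le\frac12$, then $|\lambda|<1$ forces $y=0$, and hence $\phi_P(w)=\{(-\lambda,x)\}$. Thus (1.4) holds around $0$ with $\kappa=1$.

Take $\beta=1$ and $w^0=(-1,1,0)$. For $D=0$ the iterates are

$$
w^1=(-1,0,1),\qquad w^2=(1,0,0),\qquad w^k=0\quad(k\ge3).
$$

For $D=1$ they are

$$
w^1=(-1,0,1),\quad w^2=(0,0,1),\quad w^3=(\tfrac12,0,\tfrac12),\quad w^4=(\tfrac12,0,0),\quad w^{k+4}=-\tfrac14w^k\quad(k\ge1).
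$$

In both cases $w^k\to0$, but

$$
\operatorname{dist}_H^2(w^1,S^*)=\operatorname{dist}_H^2(w^0,S^*)=1+D.
$$

So (3.2) fails at $k=0$ for every $\tilde\kappa$. Here $w^0\notin S_g$ and $e_0=0$, which is the case excluded in Theorem 3.2.

Finally, take $\beta=4$, $D=0$, and $w^0=(0,0,1)\in S_g$. Then $w^k=0$ for $k\ge2$, while $\operatorname{dist}(\lambda^0,S_\lambda^*)=1$ and $\operatorname{dist}_H(w^0,S^*)=\frac12$. Hence the estimate for the multiplier needs the factor $1/\sqrt\beta$.

## 4. More discussions on earlier proofs.

### 4.1. Proofs based on the full step.

The argument of [12] rests on the inequality

$$
\|w^{k+1}-\bar w\|_H^2\le\|w^k-\bar w\|_H^2-\|w^{k+1}-w^k\|_H^2, \tag{4.1}
$$

which is taken from the variational inequality analysis in [9]. A direct derivation is given in [10, Lemma 2.4]. Besides the two monotonicity inequalities used in Lemma 3.1, it needs a third,

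$$
\langle\lambda^{k+1}-\lambda^k,\,B(y^{k+1}-y^k)\rangle\ge0 .
$$

This one is guaranteed only when $w^k\in S_g$, which explains the failure at $k=0$. From (4.1), the proof in [12] passes through an intermediate iteration-based error bound (Lemmas 3.8, 3.9, and 5.3 there) and then through a local rate and its globalization (Theorems 3.2–3.4 there).

Our proof needs no variational inequality, no third monotonicity inequality, and no estimate involving $w^{k+1}-w^k$. It shares with [7, 12] the device of absorbing the initial indices into the constant.

The inequality between the two outer terms of (3.1) is known. It underlies the analysis of He and Yuan [8] and follows from [10, Proposition 2.1]. The simplification here is that this inequality need not be converted into (4.1), because $e_k$ already controls the partial residual at $z^k$.

### 4.2. Proofs based on the proximal point method.

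The ADMM is a proximal point method in suitable variables [4]. Building on [2], Sun, Yuan, Zhang, and Zhao [15] identified the proximal ADMM, with the multiplier updated between the two subproblems, as a proximal point method with a semidefinite preconditioner. In our notation its iterates are the points $z^k$, its seminorm is $\|\cdot\|_M$, and $e_k=\|z^k-z^{k-1}\|_M$ for $k\ge1$.

The familiar argument for proximal point methods under metric subregularity [11] would contract $\operatorname{dist}_M(z^k,S^*)$. Versions of it appear in [13] for the Douglas–Rachford operator, in [3] for conic programs, and in [1] for degenerate preconditioners. A contraction of that quantity does not by itself give the one-step estimate (3.2).

The splitting (3.1) gives both contractions at once. Under the assumptions of Theorem 3.2, (3.1) and (3.3) yield, for $k\ge1$,

$$
\operatorname{dist}_H(w^{k+1},S^*)\le\operatorname{dist}_M(z^k,S^*)\le\rho\operatorname{dist}_H(w^k,S^*)\le\rho\operatorname{dist}_M(z^{k-1},S^*).
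$$

We are not aware of an earlier proof that combines (3.1) with the PEB at $z^k$.

## 5. Conclusions.

For a PADMM sequence converging to a point around which the partial error bound holds, we have derived the linear rate of [12] from one two-sided inequality. The contraction holds at every step, except possibly the first when the start is degenerate. The factor $\rho$ is gained in the $x$-update, and the $y$- and $\lambda$-updates do not undo it. This accounts for the form of (1.4), in which only the residuals left by the $x$-subproblem appear.
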